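# Limits of the Semantical Join for Decomposing SMODELS Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oikarinen and Janhunen proved a module theorem for SMODELS programs without positive recursion between modules. They also proposed a *semantical join*, which admits every composition for which the conclusion of that theorem holds. In this paper, we determine how much of their theory of program decomposition survives this relaxation. Deciding whether a module can be split at all becomes $\Sigma_2^P$-complete, already for definite programs with input atoms and no hidden atoms. For normal programs that define $n$ atoms and negate only input atoms, it is $\Sigma_2^P$-hard to tell whether the stable models are the natural join of those of submodules defining at most two atoms each, or whether every such decomposition has a submodule defining more than $n-n^{6/7}$ atoms. Hence the trivial approximation ratio $n/2$ for the size of the largest module is asymptotically optimal for polynomial-time algorithms with an NP oracle, unless the polynomial hierarchy collapses. We also characterize all implications between statements of semantical joinability and show that no system of rules with boundedly many premises captures them. On the positive side, there is a greatest join that satisfies the module theorem and is inherited by submodules. It is associative and gives unique finest decompositions.

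**Keywords:** answer set programming, module theorem, semantical join, program decomposition, polynomial hierarchy

## 1 Introduction

In answer set programming, a module system should let the stable models of a large program be assembled from those of its parts. Oikarinen and Janhunen (2008) achieve this for SMODELS programs. Their *join* $\sqcup$ forbids positive recursion across module boundaries, and their *module theorem* states that the stable models of a join are the compatible unions of stable models of its operands. The join is associative, and a program can be decomposed automatically along the strongly connected components of its positive dependency graph.

The resulting modules need not be small. In one of their benchmarks, a single component accounts for about 2.09 million of the 2.41 million rules. But positive recursion across a boundary is sometimes harmless, and the same authors introduce the *semantical join* $\underline{\sqcup}$ to exploit this. It is defined exactly when the conclusion of the module theorem holds, so no compositional join can be more liberal. They show that it leaves modular equivalence unchanged and that checking a *given* semantical join is coNP-complete. They do not consider how to *find* decompositions with it, or which laws it obeys. These two questions are the subject of this paper.

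Section 2 reviews related work. Section 3 recalls modules and introduces the *switch modules* from which our examples are built.

Section 4 contains the lower bounds for decomposition. We first show that the decompositions of a module can form any nonempty family of partitions that is closed under merging blocks. We then prove that two gap problems are $\Sigma_2^P$-hard for modules defining $n$ atoms:

- distinguishing definite modules that split into parts of size at most $n^\varepsilon$ from those that do not split at all (Theorem 4.3);
- distinguishing normal modules that split into parts of size at most two from those in which some part always exceeds $n-n^{6/7}$ atoms (Theorem 4.5).

The second result concerns splitting into many parts at once. Its proof encodes a truth assignment in a matching, so that the assignment can be list-decoded from any sufficiently balanced cut that the matching does not cross.

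Section 5 describes the laws of the semantical join. We show that insisting on an associative and commutative join can reduce the number of modules from $n$ to two. We also identify the greatest join that is inherited by submodules. Section 6 concludes, and the longer proofs are given in Appendix A.

## 2 Earlier work on splitting programs

The module architecture of Oikarinen and Janhunen adapts that of Gaifman and Shapiro (1989), and their theorem strengthens the splitting-set theorem (Lifschitz and Turner 1994). Later extensions cover disjunctive programs (Janhunen et al. 2009) and first-order formulas (Ferraris et al. 2009; Babb and Lee 2012). These results give sufficient conditions in terms of dependency graphs, as does the recent notion of coherence of Fandinno et al. (2026). Moura and Damásio (2014) seek to relax the conditions on modules by changing the composition operator or the information carried by models. We keep ordinary stable models and the natural join, and ask where a program can be cut.

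Gebser et al. (2011) refine the loops of a dependency graph to *elementary* loops and relate these to minimal unfounded sets. The critical sets of Section 5.2 adapt that idea to modules.

Two of our methods come from other areas. Codes and dispersers were brought to hardness of approximation in the polynomial hierarchy by Umans (1999). Ruling out bounded axiomatizations by means of long irredundant implications is familiar from embedded multivalued dependencies (Sagiv and Walecka 1982) and conditional independence (Studený 1992).

## 3 Preliminaries: modules and decompositions

### 3.1 Syntax and semantics

A *module* is a quadruple $\mathbb P=\langle R,I,O,H\rangle$. Here $R$ is a finite set of weight rules and choice rules over pairwise disjoint sets of *input*, *output*, and *hidden* atoms, and no input atom occurs in a head. The module *defines* the atoms in $\mathrm{Def}(\mathbb P)=O\cup H$, and $\mathrm{At}(\mathbb P)=I\cup O\cup H$. It is *normal* if all its rules have the form $a\leftarrow b_1,\dots,b_r,{\sim}c_1,\dots,{\sim}c_s$, and *definite* if, in addition, $s=0$ in every rule.

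For $M\subseteq\mathrm{At}(\mathbb P)$, the *reduct* evaluates all negative literals and all input atoms according to $M$. It replaces each surviving choice rule by ordinary rules for those of its head atoms that belong to $M$. The bodies of the reduct are monotone, so it has a least model. We write $M\in\mathrm{SM}(\mathbb P)$ if this least model is $M\setminus I$.

The *composition* $\mathbb P\oplus\mathbb Q$ is defined if the outputs are disjoint and neither module contains a hidden atom of the other. It takes the unions of the rules, of the outputs, and of the hidden atoms. All remaining atoms are its inputs. The *natural join* $\mathrm{SM}(\mathbb P)\Join\mathrm{SM}(\mathbb Q)$ consists of the unions of stable models that agree on common atoms.

Both joins are restrictions of $\oplus$. The join $\mathbb P\sqcup\mathbb Q$ is defined if no strongly connected component of the positive dependency graph of $\mathbb P\oplus\mathbb Q$ contains outputs of both modules. The semantical join $\mathbb P\mathbin{\underline{\sqcup}}\mathbb Q$ is defined if
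$$\mathrm{SM}(\mathbb P\oplus\mathbb Q)=\mathrm{SM}(\mathbb P)\Join\mathrm{SM}(\mathbb Q).$$
The module theorem (Oikarinen and Janhunen 2008, Theorem 4.14) says that $\underline{\sqcup}$ extends $\sqcup$.

### 3.2 Semantical decompositions

A set $X\subseteq\mathrm{Def}(\mathbb P)$ is *closed* if it never separates a head atom of a rule from a hidden atom in the body of that rule. The closed sets form a Boolean algebra. When $H=\emptyset$, as in all our lower bounds, every set is closed. For closed $X$, let
$$\mathbb P[X]=\langle R[X],\,(I\cup O)\setminus X,\,O\cap X,\,H\cap X\rangle,$$
where $R[X]$ contains the rules with a head atom in $X$, with choice heads restricted to $X$.

We disregard unused input atoms and the splitting of choice heads, since neither affects whether a join is defined. Then $\mathbb P[X]\oplus\mathbb P[Y]=\mathbb P[X\cup Y]$ for disjoint closed sets, and every composition has this form. An interpretation $M\subseteq\mathrm{At}(\mathbb P)$ is *stable on* $X$ if its restriction to $\mathrm{At}(\mathbb P[X])$ is a stable model of $\mathbb P[X]$.

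The following is the well-known easy half of the module theorem. It needs no condition on dependencies.

**Lemma 3.1.** *If $M$ is stable on $X$, then $M$ is stable on every closed $Y\subseteq X$.*

*Proof.* The set $M\cap Y$ is a model of the reduct of $\mathbb P[Y]$. Let $N\subseteq M\cap Y$ be the least model, and put $N'=N\cup(M\cap(X\setminus Y))$. In the reduct of $\mathbb P[X]$, the rules with heads in $Y$ hold in $N'$ by the choice of $N$. If the body of any other rule holds in $N'$, then it holds in $M\cap X$, so its head belongs to $M\cap(X\setminus Y)$. Thus $N'$ is a model of that reduct, which forces $N=M\cap Y$. $\square$

**Definition 3.2.** Disjoint closed sets $X_1,\dots,X_r$ with union $X$ *factorize* if
$$\mathrm{SM}(\mathbb P[X])=\mathrm{SM}(\mathbb P[X_1])\Join\dots\Join\mathrm{SM}(\mathbb P[X_r]).$$
A *semantical decomposition* of $\mathbb P$ is a partition of $\mathrm{Def}(\mathbb P)$ into nonempty closed sets that factorize. Its *width* is the size of its largest block. A module is *prime* if it has no semantical decomposition with two or more blocks.

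By Lemma 3.1, sets factorize exactly when every interpretation that is stable on each of them is stable on their union. Consequently, merging blocks of a decomposition gives another decomposition. A module is therefore prime exactly when it is not the semantical join of two modules that both define an atom. More generally, the operands of any iterated semantical join factorize.

Stability can be tested in polynomial time, so checking a decomposition is in coNP. Hence both non-primality and the existence of a decomposition of at most a given width are in $\Sigma_2^P$.

### 3.3 Scenarios and switch modules

A *scenario* over a set $V$ of atoms is a definite program $D$ over $V$ with at most one rule for each head. We identify it with the module $\langle D,\emptyset,V,\emptyset\rangle$. A *cycle* is a directed cycle of its positive dependency graph, self-loops included. An interpretation $M$ is *supported on* $X$ if each $a\in X$ belongs to $M$ exactly when $a$ has a rule whose body is contained in $M$.

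**Lemma 3.3.** *In a scenario, $M$ is stable on $X$ if and only if $M$ is supported on $X$ and $M\cap X$ contains no cycle.*

*Proof.* A least model is supported. Each of its atoms has just one rule and is derived after all body atoms of that rule that lie in $X$, which excludes cycles. Conversely, supportedness makes $M\cap X$ a model of the reduct. In the absence of cycles, its atoms can be derived in topological order. $\square$

A scenario is *connected* if the atoms occurring in its rules form one strongly connected component with a cycle.

**Corollary 3.4.** *A partition of $V$ is a semantical decomposition of a connected scenario if and only if some block contains a cycle.*

*Proof.* The interpretations supported on $V$ are $\emptyset$ and the whole component. The first is stable. The second is not, and it is stable on every block exactly when no block contains a cycle. $\square$

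**Definition 3.5.** A *switch module* is a normal module $\langle R,I,V,\emptyset\rangle$ that negates only input atoms and has the following property. Under each truth assignment to $I$, evaluating the input literals leaves a program that either contains every atom of $V$ as a fact or is a scenario. The programs of the latter kind are the *scenarios of the module*.

If all atoms are facts, then $M$ is stable on $X$ exactly when $X\subseteq M$, and any disjoint sets factorize. Thus *sets factorize in a switch module if and only if they factorize in each of its scenarios.*

To *forbid* a conjunction $C$ of input literals means to add the rules $a\leftarrow C$ for all $a\in V$. Any list $D_1,\dots,D_m$ of scenarios can be combined into a definite switch module: add a new input atom $s_j$, called a *selector*, to every body in $D_j$, and forbid each pair of distinct selectors. The only additional scenario is the empty program, in which any disjoint sets factorize.

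## 4 Decomposing programs with the semantical join

### 4.1 The family of all decompositions

For $\sqcup$, strongly connected components provide a canonical decomposition. Semantical decompositions have no structure beyond closure under merging.

**Theorem 4.1.** *Let $\mathcal F$ be a nonempty family of partitions of a finite set $V$ that is closed under merging blocks. There is a definite module with output set $V$ and no hidden atoms whose semantical decompositions are exactly the members of $\mathcal F$.*

*Proof.* Every partition $\sigma\notin\mathcal F$ has at least two blocks. Let $D_\sigma$ contain, for each $a\in V$, a rule with head $a$ whose body consists of all atoms outside the $\sigma$-block of $a$. This scenario is connected, and a set contains a cycle exactly when it meets two blocks of $\sigma$. By Corollary 3.4, a partition decomposes $D_\sigma$ exactly when it does not refine $\sigma$. Combine these scenarios into a switch module. A member of $\mathcal F$ refines no $\sigma\notin\mathcal F$, whereas a nonmember refines itself. $\square$

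This module may be very large, but uniqueness fails for small modules as well.

**Example 4.2.** Let $V$ be the disjoint union of two sets of size $m$. For each $a\in V$, let $b_1,\dots,b_m$ be the atoms of the opposite set, and take the scenario
$$a\leftarrow b_1,\dots,b_m.\qquad b_1\leftarrow a.\quad\dots\quad b_m\leftarrow a.$$
The resulting switch module has polynomial size. A partition decomposes it exactly when every block meets both sets. Each of the $m!$ perfect matchings between the sets is thus a decomposition that cannot be refined. $\blacksquare$

### 4.2 Deciding whether a module can be split

Our reductions start from a 3-CNF formula $\psi(x,y)$ with $x,y\in\{0,1\}^k$ and $k\ge2$. Call $x$ a *witness* if $\psi(x,y)$ is false for every $y$. Deciding whether a witness exists is $\Sigma_2^P$-complete (Wrathall 1976).

**Theorem 4.3.** *Fix $\varepsilon>0$. For definite modules with $n$ output atoms, any number of input atoms, no hidden atoms, and at most four atoms in each body, it is $\Sigma_2^P$-hard to distinguish the following cases:*

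1. *The module equals $\mathbb Q_1\mathbin{\underline{\sqcup}}\dots\mathbin{\underline{\sqcup}}\mathbb Q_p$, where $p\ge2$, every bracketing of this expression is defined, and each $\mathbb Q_c$ defines between $1$ and $n^\varepsilon$ atoms.*
2. *The module is prime.*

*In particular, non-primality is $\Sigma_2^P$-complete, both for this class and for all SMODELS program modules.*

The proof is given in Appendix A. Input atoms are essential for the hardness of the definite case.

**Proposition 4.4.** *A definite module $\langle R,\emptyset,V,\emptyset\rangle$ with $|V|\ge2$ is prime if and only if $R$ has no facts and the least model of $R\cup\{a.\}$ is $V$ for every $a\in V$. This can be tested in polynomial time.*

*Proof.* If $a$ is a fact, then stability on $\{a\}$ forces $a$ to be true, and stability on $V\setminus\{a\}$ then gives the least model of $R$. So the module is not prime.

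Suppose there are no facts, so that $\emptyset$ is the only stable model. If some $R\cup\{a.\}$ has least model $C\ne V$, then every rule with its head outside $C$ has a body atom outside $C$. An interpretation stable on $V\setminus C$ is therefore contained in $C$. If it is also stable on $C$, it is empty. Hence $\{C,V\setminus C\}$ is a decomposition. If no such $a$ exists, then $V$ is stable on every proper subset of $V$ but not on $V$, and the module is prime. $\square$

### 4.3 Minimizing the largest module

A decomposition is most useful when all its modules are small. Our main result shows that essentially nothing can be guaranteed in this respect.

**Theorem 4.5.** *For normal modules with $n$ output atoms, no hidden atoms, and negation applied only to input atoms, it is $\Sigma_2^P$-hard to distinguish the following cases:*

1. *There is a semantical decomposition of width at most $2$.*
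2. *Every semantical decomposition has width greater than $n-n^{6/7}$.*

The obstacle to such a reduction is closure under merging. In case 1, every union of blocks is a legal cut. In case 2, no moderately balanced cut may be legal. The reduction therefore has to recognize a witness from *any* moderately balanced union of blocks, without knowing the blocks. The next lemma makes this possible.

Let $V=\{0,1\}^d$ be the vertex set of the $d$-dimensional cube graph, and put $n=2^d$ and $\ell=\lceil n^{6/7}\rceil$. Call $S\subseteq V$ *balanced* if $\ell\le|S|\le n-\ell$. An edge *crosses* $S$ if exactly one of its ends lies in $S$.

**Lemma 4.6.** *Let $d$ be sufficiently large and $1\le k\le n^{1/100}$. There are matchings $G_x$ in the cube graph, one for each $x\in\{0,1\}^k$, and an algorithm running in time polynomial in $n$, with the following property. Given a balanced set $S$, the algorithm outputs a list $L(S)\subseteq\{0,1\}^k$ containing every $x$ for which no edge of $G_x$ crosses $S$.*

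The matchings need not be perfect. The lemma is proved in Appendix A.

*Proof of Theorem 4.5.* Given $\psi$, choose the least $d$ for which Lemma 4.6 applies and $3\ell\le n$. Then $n$ is polynomial in $k$. The vertices of the cube are the output atoms.

For a balanced set $S$, arrange $V$ in a cyclic order by listing first $S$ and then $V\setminus S$, each lexicographically. Let $D_S$ be the scenario in which the body for $a$ consists of

- the predecessor of $a$ in this order, and
- the cube neighbours of $a$ on the other side of the cut.

This scenario is connected. Neither $S$ nor $V\setminus S$ contains a cycle, and each cube edge crossing $S$ gives a cycle of length two.

Call $S$ *refutable* if it is balanced and no member of $L(S)$ is a witness. This is an NP property: compute the list and guess, for each member $x$, an assignment $y$ satisfying $\psi(x,y)$. We construct a switch module whose scenarios are the $D_S$ with $S$ refutable.

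Introduce an input atom $t_{a,B}$ and a rule $a\leftarrow B,t_{a,B}$ whenever $B$ is the union of a singleton and a set of cube neighbours of $a$. There are at most $n\cdot n\cdot2^d=n^3$ such rules. By the Cook–Levin construction, we can compute in polynomial time a CNF formula $\Gamma$ over the $t_{a,B}$ and further input atoms with the following property. An assignment to the $t_{a,B}$ extends to a model of $\Gamma$ exactly when it selects precisely the rules of $D_S$ for some refutable $S$. For every clause of $\Gamma$, forbid the conjunction of the complementary literals. This gives the required module.

Suppose that $x$ is a witness. Partition $V$ into the edges of $G_x$ and singletons. If $S$ is refutable, then $x\notin L(S)$, so some edge of $G_x$ crosses $S$. That block contains a cycle of $D_S$. By Corollary 3.4, the partition is a semantical decomposition.

Suppose that there is no witness. Then every balanced $S$ is refutable, and Corollary 3.4 shows that $\{S,V\setminus S\}$ is not a decomposition. Now any partition of width at most $n-\ell$ has a balanced union of blocks. Indeed, either some block has size at least $\ell$, or we can add blocks one at a time until their total size lies between $\ell$ and $2\ell$. Since decompositions are closed under merging, each of them has width at least $n-\ell+1>n-n^{6/7}$. $\square$

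**Corollary 4.7.** *For modules defining $n\ge2$ atoms, a semantical decomposition whose width is within a factor $n/2$ of the minimum can be computed in polynomial time with one NP query. For no $\varepsilon>0$ can the factor $(1/2-\varepsilon)n$ be achieved in polynomial time with an NP oracle, unless $\mathrm P^{\mathrm{NP}}=\Sigma_2^P$.*

*Proof.* Test whether the singletons form a decomposition. If they do not, the minimum width is at least two, and we output the partition with one block. An algorithm with the better factor would return width at most $(1-2\varepsilon)n$ in case 1 of Theorem 4.5. This separates the two cases for large $n$. $\square$

### 4.4 Comparison with earlier results

The closest earlier result that we know is the coNP-completeness of checking a given semantical join (Oikarinen and Janhunen 2008, Theorem 5.8). It leaves open the possibility of extending their decomposition method (their Theorem 5.3) by polynomially many calls to an answer set solver. Theorems 4.3 and 4.5 exclude this for solvers of NP problems, even approximately, unless the polynomial hierarchy collapses.

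The two gaps cannot be combined into one. For a constant $c<n$, width at most $c$ is separated from primality by the statement that some closed set of at most $c$ atoms forms a decomposition together with its complement. This is a disjunction of polynomially many coNP statements, and hence is in coNP. The combined gap problem is thus not $\Sigma_2^P$-hard unless $\mathrm{NP}=\mathrm{coNP}$.

## 5 More on the laws of composition

### 5.1 All implications between semantical joins

Consider modules $\mathbb P_1,\dots,\mathbb P_n$ whose composition is defined. For $T\subseteq\{1,\dots,n\}$, write $\mathbb P_T=\bigoplus_{i\in T}\mathbb P_i$. A *pair* $T\,|\,U$ is an unordered pair of disjoint nonempty index sets. The *pattern* of the modules is the set of pairs for which $\mathbb P_T\mathbin{\underline{\sqcup}}\mathbb P_U$ is defined.

The corresponding relation for $\sqcup$ obeys two laws, familiar as axioms of probabilistic independence (Geiger et al. 1991):
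$$\frac{T\,|\,U\cup W}{T\,|\,U}\qquad\qquad\frac{T\,|\,U\qquad T\cup U\,|\,W}{T\,|\,U\cup W}.$$
The first law fails for $\underline{\sqcup}$, and so does associativity.

**Example 5.1.** We split Example 5.4 of Oikarinen and Janhunen (2008) into three modules. Let $\mathbb A$ define $a$ by $a\leftarrow b$ and $a\leftarrow{\sim}c$. Let $\mathbb B$ define $b$ by $b\leftarrow a$, and let $\mathbb C$ have the output $c$ and no rules. Then $(\mathbb C\mathbin{\underline{\sqcup}}\mathbb A)\mathbin{\underline{\sqcup}}\mathbb B$ is defined and has the single stable model $\{a,b\}$. However, $\mathbb A\mathbin{\underline{\sqcup}}\mathbb B$ is undefined, since $\{a,b,c\}$ is stable on $\{a\}$ and on $\{b\}$ but not on $\{a,b\}$. $\blacksquare$

The laws that remain are captured by a simple procedure.

**Definition 5.2.** Let $J$ be a set of pairs. Start a list with the sets $T$ and $U$. Whenever $A\,|\,B\in J$ and each of $A$ and $B$ is contained in some listed set, add $A\cup B$ to the list. We write $J\vdash T\,|\,U$ if $T\cup U$ is eventually listed.

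**Theorem 5.3.** *Every pattern that contains $J$ contains all pairs derivable from $J$. Conversely, the pairs derivable from $J$ form the pattern of a family of definite modules with no hidden atoms and one rule for each output atom.*

The proof is given in Appendix A, and the modules constructed there may have exponential size. It follows that implications between statements of joinability can be decided in polynomial time. Nevertheless, they cannot be reduced to laws like the two above.

**Theorem 5.4.** *For every $k\ge3$, there is a set of $k+1$ pairs that is not a pattern although each of its proper subsets is one. Hence no system of sound inference rules on pairs, with at most $k$ premises per rule, derives all valid implications.*

*Proof.* Use the indices $z,o,e_0,\dots,e_k$, and let $J$ consist of
$$\begin{aligned}
\sigma_0&=\{z\}\,|\,\{o,e_0,e_1\},\\
\sigma_j&=\{z,e_j\}\,|\,\{o,e_{j+1}\}\qquad(1\le j<k),\\
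\sigma_k&=\{z,e_k\}\,|\,\{o,e_0,\dots,e_{k-1}\}.
\end{aligned}$$
Let $W_j$ be the union of the two sides of $\sigma_j$. Thus $W_j=\{z,o,e_j,e_{j+1}\}$ for $j<k$, and $W_k$ contains all indices. Applying $\sigma_0,\dots,\sigma_k$ in order derives the pair $\{z\}\,|\,W_k\setminus\{z\}$, which is not in $J$. So $J$ is not a pattern.

Let $J'\subsetneq J$ and $J'\vdash T\,|\,U$. We show that $T\,|\,U\in J'$. We have $T\cup U=W_j$ for some $\sigma_j\in J'$, and all listed sets are contained in $W_j$. If $j<k$, only $\sigma_j$ can ever be applied, which forces $T\,|\,U=\sigma_j$.

Let $j=k$. No $W_i$ with $i<k$ contains $\{e_0,e_1,e_2\}$. For $\sigma_k$ to apply, one of the initial sets, say $U$, must therefore contain $\{o,e_0,\dots,e_{k-1}\}$. If $T=\{z,e_k\}$, the pair is $\sigma_k$. Otherwise $T$ is $\{e_k\}$ or $\{z\}$, and $W_{k-1}$ has to be listed before $\sigma_k$ applies.

- If $T=\{e_k\}$, this is impossible, because no earlier set contains $\{o,e_k\}$.
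- If $T=\{z\}$, listing $W_i$ with $i\ge1$ requires $W_{i-1}$ to be listed first. This uses all of $J$, contrary to $J'\ne J$.

Thus $J'$ is a pattern by Theorem 5.3. In particular, no sound rule with at most $k$ premises leads out of $J$. $\square$

### 5.2 Joins that are associative

A *join operator* is a partial operation $*$ on modules that is a restriction of $\underline{\sqcup}$. Equivalently, it is a restriction of $\oplus$ that satisfies the module theorem. Commutativity and associativity are understood to include that either side of the equation is defined whenever the other is. The operator $\sqcup$ has both properties. Every operator that has them can lose almost all of a semantical decomposition.

**Theorem 5.5.** *For every $n\ge2$, there is a definite module $\mathbb P$ of size polynomial in $n$, with outputs $a_1,\dots,a_n$ and no hidden atoms, such that*
$$\mathbb P=(\cdots(\mathbb P[\{a_1\}]\mathbin{\underline{\sqcup}}\mathbb P[\{a_2\}])\cdots)\mathbin{\underline{\sqcup}}\mathbb P[\{a_n\}].$$
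*On the other hand, if $*$ is a commutative and associative join operator and $\mathbb P=\mathbb Q_1*\dots*\mathbb Q_r$, where each $\mathbb Q_i$ defines an atom, then $r\le2$.*

*Proof.* Combine into a switch module the scenarios $\{a_t\leftarrow a_u,a_z.\ \ a_u\leftarrow a_t.\}$ for all distinct $t,u,z$ with $z<t$. By Lemma 3.3, disjoint sets $X,Y$ fail to factorize in such a scenario exactly when one contains $a_t$, the other contains $a_u$, and neither contains $a_z$.

This never happens if $X\cup Y$ is an initial segment of $a_1,\dots,a_n$. For all other nonempty $X,Y$, it happens in some scenario in which $t$ is the largest index in $X\cup Y$. Thus nonempty sets $X,Y$ factorize exactly when their union is an initial segment. This proves the first claim.

By commutativity and associativity, $\mathbb Q_i*\mathbb Q_j$ is defined for all $i\ne j$. If $r\ge3$, two of the modules do not define $a_1$, which is a contradiction. $\square$

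It remains to see how far $\sqcup$ can be extended while keeping its good behaviour. Call a join operator *hereditary* if, whenever $\mathbb P*\mathbb Q$ is defined, so is $\mathbb P[X]*\mathbb Q[Y]$ for all closed sets $X$ of $\mathbb P$ and $Y$ of $\mathbb Q$. Clearly $\sqcup$ is hereditary.

**Definition 5.6.** A closed set $X$ is *critical* if some interpretation is stable on every closed proper subset of $X$ but not on $X$. The *critical join* $\mathbb P\sqcup_{\mathrm c}\mathbb Q$ is $\mathbb P\oplus\mathbb Q$, provided that this is defined and none of its critical sets meets both $\mathrm{Def}(\mathbb P)$ and $\mathrm{Def}(\mathbb Q)$.

**Theorem 5.7.** *The critical join is a hereditary, commutative, and associative join operator that extends every hereditary join operator. Every module has a unique finest decomposition with respect to $\sqcup_{\mathrm c}$, which can be computed in polynomial time with nonadaptive NP queries.*

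The proof is given in Appendix A. The extension of $\sqcup$ is proper. For instance, two modules with the rules $a\leftarrow b,s$ and $b\leftarrow a,{\sim}s$, where $s$ is an input atom, have a critical join although they are mutually dependent.

## 6 Conclusions

The semantical join is the most liberal composition for which the module theorem holds. We have shown what this liberality costs.

1. Decompositions are no longer canonical, and deciding whether a nontrivial one exists is $\Sigma_2^P$-complete, even for definite modules with inputs.
2. Unless the polynomial hierarchy collapses, polynomially many NP queries approximate the minimum width asymptotically no better than a single query does.
3. The implications between semantical joins have an exact description, but no axiomatization with boundedly many premises.

The critical join marks how far the syntactic join can be extended if joinability is to pass to submodules. It retains associativity and unique finest decompositions, and an answer set solver suffices to compute them.

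Two questions remain open. Our proof of Theorem 4.5 negates input atoms, and we do not know whether the same gap holds for definite modules. Nor do we know whether its decompositions of width two can be required to arise from iterated binary joins, as the decompositions in Theorem 4.3 do.

## Appendix A. Proofs

*Proof of Theorem 4.3.* Membership in $\Sigma_2^P$ was noted in Section 3.2. Given $\psi$, let $p=\max(2,\lceil(2k)^{1/\varepsilon}\rceil)$. For $1\le i\le k$, the output atoms are the *anchors* $a_{c,i}$ with $1\le c\le p$ and the atoms $u_{c,i}$ with $1\le c<p$. Thus $n=(2p-1)k$ and $2k\le n^\varepsilon$. Put $A_c=\{a_{c,1},\dots,a_{c,k}\}$.

For $\xi,\eta\in\{0,1\}$, input atoms $x_i^\xi$ and $y_i^\eta$ stand for $x_i=\xi$ and $y_i=\eta$. The rules come in groups of three types. Each group has its own selector, which is added to all its bodies.

*Type 1.* For each $c$ and each $i<k$:
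$$a_{c,i}\leftarrow a_{c,i+1}.\qquad a_{c,i+1}\leftarrow a_{c,i}.$$

*Type 2.* For each $c<p$ and each $i$:
$$u_{c,i}\leftarrow a_{c,i},a_{c+1,i}.\qquad a_{c,i}\leftarrow u_{c,i}.\qquad a_{c+1,i}\leftarrow u_{c,i}.$$

*Type 3.* For each $c<p$, order $A_c\cup A_{c+1}$ cyclically, and let $\mathrm{pre}_c(a)$ be the predecessor of $a$. The group for $c$ contains the following rules for all $i,\xi,\eta$:
$$\begin{aligned}
a_{c+\xi,i}&\leftarrow \mathrm{pre}_c(a_{c+\xi,i}),\ x_i^\xi,\ y_i^\eta.\\
a_{c+1-\xi,i}&\leftarrow \mathrm{pre}_c(a_{c+1-\xi,i}),\ u_{c,i},\ x_i^\xi.\\
u_{c,i}&\leftarrow a_{c+1-\xi,i},\ x_i^\xi.
\end{aligned}$$

Forbid each pair of distinct selectors and each pair $x_i^0,x_i^1$. For each clause of $\psi$, also forbid the conjunction of the input atoms that falsify its literals. The result is a definite switch module of polynomial size with at most four atoms in each body.

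Suppose first that $x$ is a witness. Form blocks $B_c\supseteq A_c$ by placing $u_{c,i}$ in $B_{c+x_i}$. Each block has at most $2k$ atoms. We show that any consecutive blocks factorize. By Lemma 3.1, every bracketing of $\mathbb P[B_1]\mathbin{\underline{\sqcup}}\dots\mathbin{\underline{\sqcup}}\mathbb P[B_p]$ is then defined.

Let $X$ be a union of consecutive blocks, and fix an input that satisfies no forbidden conjunction. Suppose that $M$ is supported on $X$ and that $M\cap X$ contains a cycle. By Lemma 3.3, it suffices to find a cycle in $M\cap X$ that lies within one block. Exactly one selector is true, and we distinguish the type of its group.

- In type 1, the cycle already lies within one block.
- In type 2, the cycle contains $u_{c,i}$, so both anchors in the body for $u_{c,i}$ belong to $M$. The atoms $u_{c,i}$ and $a_{c+x_i,i}$ form the required cycle.
- In type 3, a cycle that does not lie within one block meets both $B_c$ and $B_{c+1}$. Then $X$ contains both blocks. The cycle contains an anchor. Following predecessors, we find that all anchors in $A_c\cup A_{c+1}$ belong to $M$ and have rules. Hence, for each $i$, the input contains $x_i^{\xi_i}$ for a unique $\xi_i$, and it contains some $y_i^{\eta_i}$. No forbidden conjunction holds, so $\psi(\xi,\eta)$ is true. Since $x$ is a witness, $\xi_i=1-x_i$ for some $i$. The rule for $a_{c+x_i,i}$ then has $u_{c,i}$ in its body, and these two atoms form a cycle in $M\cap B_{c+x_i}$.

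Suppose next that there is no witness, and assume that the module has a decomposition with two blocks. We apply Corollary 3.4 to each type. By type 1, each $A_c$ lies within one block. By type 2, each $u_{c,i}$ shares a block with $A_c$ or with $A_{c+1}$. Since both blocks are nonempty, some $A_c$ and $A_{c+1}$ lie in different blocks.

Define $\xi_i$ by the condition that $u_{c,i}$ shares a block with $A_{c+\xi_i}$, and choose $\eta$ such that $\psi(\xi,\eta)$ is true. Take the input consisting of the type 3 selector for $c$ and the atoms $x_i^{\xi_i}$ and $y_i^{\eta_i}$. It satisfies no forbidden conjunction and yields a connected scenario. The simple cycles of this scenario are the cycle through $A_c\cup A_{c+1}$ and the cycles $\{u_{c,i},a_{c+1-\xi_i,i}\}$. All of them meet both blocks, contradicting Corollary 3.4. Hence the module is prime. $\square$

*Proof of Lemma 4.6.* We use three standard devices: polynomial hashing, a Johnson-type second moment bound, and decoding one prefix at a time.

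*Parameters.* Let $E$ be the set of the $dn/2$ cube edges, and put $\gamma=n^{-1/7}$. Let $q$ be the least power of two with $N:=q^3\ge|E|$. Then $q\ge n^{1/3}$ and $N<4dn$. Choose an integral power of two $\rho$ such that
$$\frac{\gamma}{4d^2k^2}<\rho\le\frac{\gamma}{2d^2k^2}.$$
Since $2/7+3/100<1/3$, for sufficiently large $d$ we have
$$q\ge128\,d^3k^3\gamma^{-2}.\tag{1}$$
In particular, $\rho q$ is a positive integer. Fix a set $B\subseteq\mathbb F_q$ of that size. For a binary word $w$ of length between $1$ and $k$, put
$$f_w(\alpha)=\sum_j w_j\alpha^{j-1},\qquad K_w=\{(\alpha,a,b)\in\mathbb F_q^3\mid af_w(\alpha)+b\in B\}.$$
Each $K_w$ has $\rho N$ elements.

*Few words avoid a large set.* Let $F\subseteq\mathbb F_q^3$ with $|F|\ge\gamma n$. Call $w$ *light for $F$* if $|K_w\cap F|\le\rho|F|/2$. We claim that at most $q$ words of each length are light.

Use the inner product given by averaging over $\mathbb F_q^3$, and put $z_w=\mathbf 1_{K_w}-\rho$. Then $\langle z_w,z_w\rangle\le\rho$. For distinct words $w,w'$ of equal length, $f_w(\alpha)=f_{w'}(\alpha)$ holds for at most $k$ values of $\alpha$. For every other $\alpha$, the values $af_w(\alpha)+b$ and $af_{w'}(\alpha)+b$ are independent and uniform when $a,b$ are chosen at random. Therefore $\langle z_w,z_{w'}\rangle\le\rho k/q$.

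Let $\varphi=|F|/N\ge\gamma/(4d)$. A light word satisfies $\langle z_w,\mathbf 1_F\rangle\le-\rho\varphi/2$. If there are $m\ge1$ light words of a given length, then summing over them and applying the Cauchy–Schwarz inequality gives
$$\Bigl(\frac{m\rho\varphi}{2}\Bigr)^2\le\varphi\Bigl(m\rho+\frac{m^2\rho k}{q}\Bigr),\qquad\text{that is,}\qquad\frac{\rho\varphi}{4}\le\frac1m+\frac kq .$$
By (1), $\rho\varphi\ge\gamma^2/(16d^3k^2)\ge8k/q$. Hence $1/m\ge k/q$, which proves the claim.

*The matchings.* Identify $\mathbb F_q^3$, as a set, with the field of order $N$, and identify $E$ with a subset of that field. A *labelling* is a map $\lambda(e)=ue+v$ with $u\ne0$. There are fewer than $N^2$ labellings, and all are injective. A random labelling sends any two distinct edges to a uniformly random pair of distinct elements.

For $x\in\{0,1\}^k$, call an edge *marked* if its label lies in $K_w$ for some nonempty prefix $w$ of $x$. The union of these sets has density at most $k\rho$. Two given distinct edges are thus both marked with probability at most $(k\rho)^2$. Fewer than $nd^2$ ordered pairs of distinct edges share a vertex. Hence there is a labelling $\lambda_x$ under which at most
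$$nd^2k^2\rho^2\le\rho\gamma n/2\tag{2}$$
marked edges touch another marked edge. Let $G_x$ consist of the remaining marked edges. It is a matching.

*Decoding.* Let $S$ be balanced, and let $\partial S$ be the set of edges crossing it. The edge-isoperimetric inequality for the cube (Harper 1964) gives $|\partial S|\ge\min(|S|,n-|S|)\ge\gamma n$.

For each labelling $\lambda$, the algorithm computes all words of length $k$ whose nonempty prefixes are all light for $F=\lambda(\partial S)$. It starts from the empty word, repeatedly extends the current words by one bit, and discards those that are not light. By the claim, at most $q$ words survive each step. Let $L(S)$ be the union of the results over all labellings. The running time is polynomial in $n$.

If no edge of $G_x$ crosses $S$, then every edge of $\partial S$ marked under $\lambda_x$ is among those counted in (2). For $F=\lambda_x(\partial S)$, every nonempty prefix $w$ of $x$ therefore satisfies $|K_w\cap F|\le\rho\gamma n/2\le\rho|F|/2$. Thus $x\in L(S)$. $\square$

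*Proof of Theorem 5.3.* Write $X_T=\mathrm{Def}(\mathbb P_T)$. Suppose that a pattern contains $J$ and that $M$ is stable on $X_T$ and on $X_U$. By induction and Lemma 3.1, $M$ is stable on $X_W$ for every listed set $W$. This proves the first statement.

For the converse, we construct one component, on fresh atoms, for each pair $T\,|\,U$ that is not derivable from $J$. Run the procedure of Definition 5.2 to completion. Let $\mathcal N$ be the family of index sets that are contained in no listed set. It is closed under supersets, it contains $T\cup U$, and it contains neither $T$ nor $U$. Moreover,
$$A\,|\,B\in J\ \text{ and }\ A\cup B\in\mathcal N\quad\text{imply}\quad A\in\mathcal N\ \text{ or }\ B\in\mathcal N.\tag{3}$$

For each $W=\{i_1<\dots<i_r\}\in\mathcal N$, introduce a *chain* of atoms $a_{W,i_1},\dots,a_{W,i_r}$ with the rules $a_{W,i_{j+1}}\leftarrow a_{W,i_j}$. The first atom of each chain receives one rule, whose body consists of the last atoms of all chains of the component, including its own. The components together form a scenario. Let $\mathbb P_i$ be the submodule defining all atoms with second index $i$.

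Every chain forms a cycle. Conversely, walking backwards along any cycle shows that it contains a whole chain. Consequently, the atoms of a component that lie in $X_W$ contain a cycle exactly when $W\in\mathcal N$.

Let $M$ consist of all atoms of the component for $T\,|\,U$. It is supported on every set. By Lemma 3.3, it is stable on $X_T$ and on $X_U$ but not on $X_{T\cup U}$. Hence the pattern contains no underivable pair.

Now let $A\,|\,B\in J$, and suppose that some $M$ is stable on $X_A$ and on $X_B$ but not on their union. Then $M$ is supported on $X_{A\cup B}$, and $M\cap X_{A\cup B}$ contains a whole chain of some component. For that component, $A\cup B\in\mathcal N$. By (3), we may assume that $A\in\mathcal N$. The first atom of the chain is true and supported, so the last atom of the chain for $A$ belongs to $M$. Supportedness on $X_A$ now puts the entire chain for $A$ into $M$. This is a cycle in $M\cap X_A$, a contradiction.

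The pattern therefore contains $J$. By the first statement, it contains all derivable pairs. $\square$

*Proof of Theorem 5.7.* Whether a closed set is critical depends only on the submodule that it induces. Hence $\sqcup_{\mathrm c}$ is hereditary. It is commutative by definition. It is associative because either bracketing of three modules is defined exactly when their composition is defined and each of its critical sets lies within one of the three.

Suppose that $M$ is stable on $\mathrm{Def}(\mathbb P)$ and on $\mathrm{Def}(\mathbb Q)$ but not on their union. A minimal closed set on which $M$ is not stable is critical. By Lemma 3.1, it meets both modules. Thus $\sqcup_{\mathrm c}$ is a join operator.

Let $*$ be a hereditary join operator for which $\mathbb P*\mathbb Q$ is defined. If a critical set $Z$ met both modules, then $X=Z\cap\mathrm{Def}(\mathbb P)$ and $Y=Z\cap\mathrm{Def}(\mathbb Q)$ would be closed proper subsets of $Z$ that do not factorize. But $\mathbb P[X]*\mathbb Q[Y]$ is defined, so they do factorize. Hence $\sqcup_{\mathrm c}$ extends $*$.

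Finally, a partition of $\mathrm{Def}(\mathbb P)$ is a decomposition with respect to $\sqcup_{\mathrm c}$ exactly when it splits no minimal nonempty closed set and no critical set. The unique finest such partition consists of the connected components of the hypergraph formed by these sets. The minimal nonempty closed sets can be computed in polynomial time. It remains to ask, for each two atoms, whether some critical set contains both. This question is in NP: guess the closed set $Z$ and an interpretation $M$, and check that $M$ is not stable on $Z$ but is stable on $Z\setminus C$ for every minimal nonempty closed $C\subseteq Z$. By Lemma 3.1, these checks suffice. $\square$

## References

Babb, J. and Lee, J. 2012. Module theorem for the general theory of stable models. *Theory and Practice of Logic Programming 12*. arXiv:1210.5222.

Fandinno, J., Lierler, Y., and Schaub, T. 2026. Parametric modular answer set programs made declarative. arXiv:2605.22716.

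Ferraris, P., Lee, J., Lifschitz, V., and Palla, R. 2009. Symmetric splitting in the general theory of stable models. In *Proceedings of IJCAI 2009*.

Gaifman, H. and Shapiro, E. 1989. Fully abstract compositional semantics for logic programs. In *Proceedings of POPL 1989*.

Gebser, M., Lee, J., and Lierler, Y. 2011. On elementary loops of logic programs. *Theory and Practice of Logic Programming 11*. arXiv:1012.5847.

Geiger, D., Paz, A., and Pearl, J. 1991. Axioms and algorithms for inferences involving probabilistic independence. *Information and Computation 91*.

Harper, L. H. 1964. Optimal assignments of numbers to vertices. *Journal of the Society for Industrial and Applied Mathematics 12*.

Janhunen, T., Oikarinen, E., Tompits, H., and Woltran, S. 2009. Modularity aspects of disjunctive stable models. *Journal of Artificial Intelligence Research 35*. arXiv:1401.3484.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *Proceedings of ICLP 1994*.

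Moura, J. and Damásio, C. V. 2014. Generalizing modular logic programs. arXiv:1404.7205.

Oikarinen, E. and Janhunen, T. 2008. Achieving compositionality of the stable model semantics for SMODELS programs. *Theory and Practice of Logic Programming 8*. arXiv:0809.4582.

Sagiv, Y. and Walecka, S. F. 1982. Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies. *Journal of the ACM 29*.

Studený, M. 1992. Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*.

Umans, C. 1999. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of FOCS 1999*.

Wrathall, C. 1976. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science 3*.
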